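# A truncated primal-dual Dikin-type algorithm for symmetric conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** On a symmetric cone of rank $r$, the primal-dual Dikin-type algorithm has an $\mathcal O(\tau rL)$ iteration bound. Here $\tau$ bounds the proximity measure of the strictly feasible starting point, and $e^L$ is the required reduction of the duality gap. We assume $\tau\ge2$ and $L\ge\ln 2$. Adding one cut to the ellipsoid, with still one linear system per iteration, lowers the bound to $\mathcal O(\sqrt r\,L+\Lambda+\sqrt r\ln\min\{\tau,1+\ln r\})$. The quantity $\Lambda\le\sqrt r\ln\tau$ is a weighted sum over the initial spectrum. A variant needs only $\mathcal O(\sqrt r\,L+\Lambda)$ iterations. Up to constants, this is never larger than the known bounds for potential reduction and target following, and it can be smaller than both by a factor $\sqrt r$. For every initial spectrum and $L\ge6$, it is worst-case optimal up to a constant among methods whose steps lie in the primal-dual Dikin ellipsoid of radius $1/2$. For the original direction, a new steplength gives $\mathcal O(r(\tau+L))$ iterations. The term $r\tau$ cannot be reduced by any steplength rule when $r$ is even and $\tau\le2^{r/4}$.

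**Keywords** interior-point method · Dikin-type affine scaling method · symmetric conic optimization · Euclidean Jordan algebra · iteration complexity

**Mathematics Subject Classification (2000)** 90C51 · 90C25

## 1 Introduction

Symmetric conic optimization (SCO) is the common framework of linear optimization (LO), second-order conic optimization, and semidefinite optimization (SDO). Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r\ge2$, with identity $e$, inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, and cone of squares $\mathcal K$. For a surjective linear map $A:\mathcal J\to\mathbb R^m$, the primal and dual problems are

$$
\begin{aligned}
&(P)\quad \min\{\langle c,x\rangle:\ Ax=b,\ x\in\mathcal K\},\\
&(D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal K\}.
\end{aligned}
$$

A strictly feasible solution $(x^0,y^0,s^0)$ is given. Let $v_1^2\le\dots\le v_r^2$ be the eigenvalues of $P((x^0)^{1/2})s^0$, where $P$ is the quadratic representation, and let $\mu$ be their mean. In LO they are the products $x_i^0s_i^0$. Throughout, $\tau\ge2$ is an upper bound on $v_r^2/v_1^2$, and $L=\ln(\langle x^0,s^0\rangle/\epsilon)\ge\ln2$, where $\epsilon$ is the required duality gap.

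Primal-dual affine scaling goes back to Monteiro et al. [17]. Jansen et al. [10] obtained $\mathcal O(rL)$ iterations for LO by minimizing the duality gap over an ellipsoid in the scaled space. De Klerk et al. [14] extended their Dikin-type algorithm to SDO. Mohammad-Nezhad and Terlaky [16] extended it to SCO, with the bound $\lceil\tau rL\rceil$. For LO and monotone complementarity problems, higher-order correctors reduce the factor $r$ to $\sqrt r$ asymptotically [13]. Affine scaling over quadratic cones attains $\mathcal O(\sqrt rL)$ from well-centered points [20, 23].

From a point that is not centered, we know of two bounds for SCO in terms of $r$. Potential reduction [15, 18] needs

$$
\mathcal O(\sqrt r\,L+\Psi),\qquad \Psi=\sum_{i=1}^r\ln\frac{\mu}{v_i^2},
\tag{1}
$$

iterations. Target following needs

$$
\mathcal O(\sqrt r\,L+\sqrt r\ln\tau),
\tag{2}
$$

see [12] for LO, [3] for symmetric cones, and [6] for a recent related scheme. In another direction, Song and Zhang [22] constructed a barrier for SDO whose parameter is nearly linear in $m$. Their approach is preferable when $m\ll r$, and it lies outside the class of methods covered by our lower bounds.

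In this paper, the cost of a poorly centered start is measured by

$$
\Lambda=\sum_{i=1}^r\big(\sqrt i-\sqrt{i-1}\big)\ln\frac{\mu}{v_i^2}.
\tag{3}
$$

We truncate the ellipsoid of [16] by a lower bound on the eigenvalues of the target. The resulting algorithm has the output guarantee of [16, Theorem 1] after

$$
\mathcal O\big(\sqrt r\,L+\Lambda+\sqrt r\ln\min\{\tau,1+\ln r\}\big)
$$

iterations. If the ellipsoid is replaced by a ball, the last term disappears (Theorem 1). The factor $\sqrt r$ in front of $L$ is the usual one for path-following methods; the gain over (1) and (2) lies in $\Lambda$. We have $\Lambda\le\min\{\sqrt r+\Psi,\sqrt r\ln\tau\}$, and $\Lambda$ can be smaller than both terms by a factor of order $\sqrt r$. For $L\ge6$, no method confined to Dikin ellipsoids of radius $1/2$ has a worst-case bound of lower order than $\sqrt rL+\Lambda$, whatever the initial spectrum (Theorem 3).

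The cut has a centering effect, and the original direction cannot match these bounds. For that direction we improve $\tau rL$ to $\mathcal O(r(\tau+L))$ by changing only the steplength (Theorem 2). We also show that, for even $r$ and $\tau\le 2^{r/4}$, halving the gap can take $\Omega(r\tau)$ iterations with any steplengths (Theorem 4).

Several ingredients are known. Raising the smallest products to a common level is the centering device of [12], and a similar positive part occurs in the direction of Ai and Zhang [1]. Writing the new iterate around a midpoint is familiar from Darvay's analysis [4], and Lemma 4 is a Jordan-algebraic form of an inequality of Bhatia and Kittaneh [2]. Our potential function is a reweighting of the Tanabe–Todd–Ye potential used in [15, 18]. Theorem 3 uses the Riemannian viewpoint of Nesterov and Todd [19], and the instance in Theorem 4 is modeled on the Klee–Minty constructions of [5].

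Section 2 recalls the scaled space, and Section 3 describes the algorithm. Section 4 proves the upper bounds, and Section 5 the lower bounds. The facts used about Jordan algebras are stated in the Appendix.

## 2 The scaled space for SCO

Let $(x,y,s)$ be strictly feasible, with Nesterov–Todd scaling point $w$ [18], and put

$$
v=P(w)^{-1/2}x=P(w)^{1/2}s,\qquad \bar A=AP(w)^{1/2}.
$$

We write $v_1\le\dots\le v_r$ for the eigenvalues of $v$, and likewise for the elements $\tilde v$, $\hat v$ and $v^+$ below. The symbol $\|\cdot\|$ denotes the Frobenius norm. The duality gap is $\langle x,s\rangle=\|v\|^2=r\mu$, and the central path is given by $v^2=\mu e$.

For every $d_v\in\mathcal J$, the system

$$
\bar Ad_x=0,\qquad \bar A^T\Delta y+d_s=0,\qquad d_x+d_s=d_v
\tag{4}
$$

has a unique solution, and $\langle d_x,d_s\rangle=0$. The *step defined by $d_v$* is

$$
x^+=x+P(w)^{1/2}d_x,\qquad y^+=y+\Delta y,\qquad s^+=s+P(w)^{-1/2}d_s .
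\tag{5}
$$

Any steplength is included in $d_v$. The new duality gap is $\langle v,v+d_v\rangle$. The algorithm of [16] uses

$$
d_v=-\alpha\,\frac{v^3}{\|v^2\|},\qquad \alpha=\frac1{\tau\sqrt r},
\tag{6}
$$

which minimizes the new gap over $\|v^{-1}\circ d_v\|\le\alpha$.

We call a step *short* if it lies in the primal-dual Dikin ellipsoid of radius $1/2$, that is,

$$
\|P(x)^{-1/2}(x^+-x)\|^2+\|P(s)^{-1/2}(s^+-s)\|^2\le\tfrac14 .
\tag{7}
$$

For the step (5), the left-hand side equals $\|P(v)^{-1/2}d_x\|^2+\|P(v)^{-1/2}d_s\|^2$, which is at most $\|d_v\|^2/v_1^2$. In particular, the step (6) is short whenever $v_r^2\le\tau v_1^2$.

## 3 Truncated Dikin-type algorithm for SCO

Fix $\nu\in\{0,1\}$. As in [11], we treat the ellipsoids $\|v^{-\nu}\circ d_v\|\le\alpha$ together. The value $\nu=1$ gives the ellipsoid of [16], and $\nu=0$ gives a ball.

### 3.1 Minimizing the duality gap over the truncated ellipsoid

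For a level $\lambda>0$, consider

$$
\min\big\{\langle v,v+d\rangle:\ \|v^{-\nu}\circ d\|\le\alpha,\ \ v+\tfrac12d\succeq_{\mathcal K}\lambda e\big\}.
\tag{8}
$$

Below, maxima and positive parts are taken eigenvalue by eigenvalue in the Jordan frame of $v$.

**Lemma 1** *Let $\theta>0$ and $\hat v=\max\{v-\theta v^{2\nu+1},\lambda e\}$. Then $d_v=2(\hat v-v)$ solves (8) for $\alpha=\|v^{-\nu}\circ d_v\|$.*

*Proof* Put $\pi=\theta^{-1}v^{-2\nu}\circ(\hat v-v+\theta v^{2\nu+1})$. Then $\pi\in\mathcal K$ and $\langle\pi,\hat v-\lambda e\rangle=0$. The convex function

$$
F(d)=\langle v,d\rangle+\frac1{4\theta}\|v^{-\nu}\circ d\|^2-\langle\pi,2v+d-2\lambda e\rangle
$$

has zero gradient at the feasible point $d_v$. Hence every feasible $d$ satisfies

$$
\langle v,d\rangle+\frac{\alpha^2}{4\theta}\ge F(d)\ge F(d_v)=\langle v,d_v\rangle+\frac{\alpha^2}{4\theta}.\qquad\square
$$

### 3.2 Proximity to the central path

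The proximity measure of [16] is $\kappa(v^2)=v_r^2/v_1^2$. The hypothesis $\kappa(x^0\circ s^0)\le\tau$ made there implies our hypothesis $\kappa((v^0)^2)\le\tau$, by [16, Lemma 2].

We define $\Psi(v)$ and $\Lambda(v)$ by (1) and (3) at any iterate. Without an argument, they refer to $v^0$. The weights $\omega_i=\sqrt i-\sqrt{i-1}$ decrease from $\omega_1=1$ and sum to $\sqrt r$.

**Lemma 2** *Let $t\in\mathbb R^r$.*

1. *If $t_1\le\dots\le t_r$, then $\sum_i\omega_it_i\le r^{-1/2}\sum_it_i$.*
2. *If $t_1\ge\dots\ge t_r\ge0$, then $\|t\|\le\sum_i\omega_it_i\le\sqrt{1+\ln r}\,\|t\|$.*

*Proof* Part 1 is Chebyshev's sum inequality. For Part 2, put $t_{r+1}=0$ and write $t$ as the sum of the vectors $(t_k-t_{k+1})\mathbf 1_{\{1,\dots,k\}}$. The triangle inequality gives $\|t\|\le\sum_k(t_k-t_{k+1})\sqrt k=\sum_k\omega_kt_k$. The other bound follows from $\omega_i^2\le1/i$ and the Cauchy–Schwarz inequality. □

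**Lemma 3** *We have $0\le\Psi(v)/\sqrt r\le\Lambda(v)\le\min\{\sqrt r+\Psi(v),\ \sqrt r\ln\kappa(v^2)\}$.*

*Proof* Let $\ell_i=\ln(\mu/v_i^2)$. Since $\sum_ie^{-\ell_i}=r$, we have $\Psi(v)=\sum_i\psi_i$, where $\psi_i=\ell_i+e^{-\ell_i}-1\ge\max\{0,\ell_i-1\}$. This gives $\Psi(v)\ge0$ and $\Lambda(v)\le\sum_i\omega_i(1+\psi_i)\le\sqrt r+\Psi(v)$. Part 1 of Lemma 2, applied to $-\ell$, gives $\Lambda(v)\ge\Psi(v)/\sqrt r$. Finally, $\ell_i\le\ln\kappa(v^2)$ for all $i$. □

For example, let $r$ be large and even. Suppose that $v^2$ has one eigenvalue $e^{-\sqrt r}$, that $r/2$ eigenvalues equal $1$, and that the others equal $1/2$. Then $\Psi(v)$ and $\sqrt r\ln\kappa(v^2)$ are both of order $r$, whereas $\Lambda(v)\le2\sqrt r$. More generally, if all but $k$ eigenvalues are at least a fixed fraction of $\mu$, then $\Lambda(v)=\mathcal O(\sqrt r+\sqrt k\ln\kappa(v^2))$.

### 3.3 The algorithm

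**Algorithm 1** Truncated Dikin-type algorithm

> **Input** A strictly feasible $(x^0,y^0,s^0)$ with $\kappa((v^0)^2)\le\tau$
>
> **Parameters** $\nu\in\{0,1\}$, accuracy $\epsilon$, and $\rho=1/20$
>
> **repeat**
>
> 1. Compute $w$, $v$, and the spectral decomposition of $v$.
> 2. Set $\theta:=2\rho v_1/\|v^{2\nu+1}\|$ and $\tilde v:=v-\theta v^{2\nu+1}$.
> 3. Find $\lambda$ with $\|(\lambda e-\tilde v)_+\|=\rho v_1$, and set $\hat v:=\max\{\tilde v,\lambda e\}$.
> 4. Solve (4) with $d_v=2(\hat v-v)$, and take the step (5).
>
> **until** $\langle x,s\rangle\le\epsilon$ and $\kappa(v^2)\le\tau$

The level $\lambda$ is unique, and it is found by solving a piecewise quadratic scalar equation. By Lemma 1, every step solves a problem of the form (8). The linear system has the same matrix as in [16].

## 4 Complexity analysis

The first lemma reduces the analysis of a step to a statement about real numbers.

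**Lemma 4** *For any $d_v\in\mathcal J$, put $\hat v=v+\frac12d_v$ and $\delta=\frac12\|d_v\|$. If $\delta<\hat v_1$, then the step (5) gives a strictly feasible solution, whose scaled point $v^+$ satisfies*

$$
v_i^+\le\hat v_i\quad(i=1,\dots,r),\qquad \sum_{i=1}^r\big(\hat v_i^2-(v_i^+)^2\big)=\delta^2 .
$$

*In particular, $(v_1^+)^2\ge\hat v_1^2-\delta^2$.*

*Proof* Let $z=\frac12(d_x-d_s)$. By orthogonality, $\|z\|=\delta$. Hence $x'=v+d_x=\hat v+z$ and $s'=v+d_s=\hat v-z$ lie in the interior of $\mathcal K$, and so do $x^+$ and $s^+$. The stated identity follows from $\|v^+\|^2=\langle x',s'\rangle=\|\hat v\|^2-\delta^2$.

Fix $i$ and put $t=v_i^+$. By Lemma A.1, $(v^+)^2$ and $P(x')^{1/2}s'$ have the same eigenvalues. Therefore

$$
P(x')^{1/2}\big(s'-t^2(x')^{-1}\big)=P(x')^{1/2}s'-t^2e
$$

has at least $r-i+1$ nonnegative eigenvalues. By Lemma A.2, so does $s'-t^2(x')^{-1}$. Since $x'+t^2(x')^{-1}\succeq_{\mathcal K}2te$, we have

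$$
2(\hat v-te)=x'+s'-2te\ \succeq_{\mathcal K}\ s'-t^2(x')^{-1}.
$$

Lemma A.3 now gives $\hat v_i\ge t$. □

In the next three lemmas we consider one iteration of Algorithm 1, and we write

$$
\phi(t)=t-\theta t^{2\nu+1},\qquad t_i=\theta v_i^{2\nu},\qquad g_i=\max\{\lambda-\phi(v_i),0\}.
$$

**Lemma 5** *The following statements hold.*

1. *$t_1\le\dots\le t_r$ and $\sum_it_i^2\le1/100$.*
2. *$0<\phi'\le1$ on $[0,v_r]$. Thus $\tilde v_i=(1-t_i)v_i$, $\hat v_i=\tilde v_i+g_i$, $\hat v_1=\lambda$, and $g_1\ge\dots\ge g_r$.*
3. *$|\lambda-v_1|\le\rho v_1$ and $\delta^2\le\lambda^2/72$.*
4. *The step is strictly feasible and short.*

*Proof* Part 1 follows from $t_i\le\theta v_i^{2\nu+1}/v_1$ and the choice of $\theta$. Part 2 follows from $(2\nu+1)t_r\le3/10$.

Part 1 gives $t_1\le2\rho/\sqrt r$. Since $\|g\|=\rho v_1$, Part 2 gives $\rho v_1/\sqrt r\le g_1\le\rho v_1$. Hence $\lambda=(1-t_1)v_1+g_1$ is within $\rho v_1$ of $v_1$. The eigenvalues of $\hat v-v$ are differences $g_i-\theta v_i^{2\nu+1}$ of nonnegative numbers, so

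$$
\delta^2\le\rho^2v_1^2+4\rho^2v_1^2=\frac{v_1^2}{80}\le\frac{\lambda^2}{72}.
$$

Lemma 4 gives strict feasibility. The step is short because $\|d_v\|^2/v_1^2\le1/20$. □

To measure the size of $v$, we use

$$
S(v)=\|v\|\quad(\nu=0),\qquad S(v)=\sum_{i=1}^r\omega_{r+1-i}\,v_i\quad(\nu=1).
$$

By Lemma 2, $S(v)\ge\|v\|$. For $\nu=1$, that lemma and the inequalities $S(v)\le\sqrt rv_r$ and $\|v\|\ge\sqrt rv_1$ also give

$$
S(v)^2\le\min\{\kappa(v^2),\,1+\ln r\}\,\|v\|^2.
\tag{9}
$$

With $B(v)=\sum_i\omega_i\ln v_i$, define the potential function

$$
\Phi(v)=4\sqrt r\ln\frac{S(v)}{\sqrt r}-2B(v)
=\sqrt r\ln\mu+\Lambda(v)+4\sqrt r\ln\frac{S(v)}{\|v\|}.
\tag{10}
$$

The last two terms are nonnegative, so $\Phi(v)\ge\sqrt r\ln\mu$.

**Lemma 6** *We have $S(v^+)<S(v)$ and $\Phi(v^+)\le\Phi(v)-1/17$.*

*Proof* Let $\eta=1-S(\tilde v)/S(v)$. We first show that

$$
\eta S(v)\ge2\rho v_1,\qquad \eta\ge\frac1r\sum_it_i,\qquad S(\hat v)\le S(\tilde v)+\rho v_1 .
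\tag{11}
$$

For $\nu=0$, we have $\eta=\theta=t_i$, and the last inequality is the triangle inequality.

Let $\nu=1$. By Part 2 of Lemma 2,

$$
\eta S(v)=\theta\sum_i\omega_{r+1-i}v_i^3\ge\theta\|v^3\|=2\rho v_1 .
$$

Next, $\eta$ is the average of the nondecreasing numbers $t_i$ with the nondecreasing weights $\omega_{r+1-i}v_i$. It is therefore at least their arithmetic mean. Finally, Part 1 of Lemma 2 gives

$$
S(\hat v)-S(\tilde v)=\sum_i\omega_ig_{r+1-i}\le r^{-1/2}\sum_ig_i\le\|g\|=\rho v_1 .
$$

This proves (11). Together with Lemma 4, it implies

$$
S(v^+)\le S(\hat v)\le(1-\eta/2)\,S(v).
\tag{12}
$$

We now follow $B$ from $v$ through $\tilde v$ and $\hat v$ to $v^+$. Since $-\ln(1-t)\le t+t^2$ on $[0,1/2]$, Lemmas 2 and 5 and (11) give

$$
B(v)-B(\tilde v)\le\sum_i\omega_it_i+\sum_it_i^2\le\sqrt r\,\eta+\frac1{100}.
$$

Since $\ln(\hat v_i/\tilde v_i)\ge g_i/\lambda$ and the $g_i$ are nonincreasing, Part 2 of Lemma 2 gives

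$$
B(\hat v)-B(\tilde v)\ge\frac1\lambda\sum_i\omega_ig_i\ge\frac{\rho v_1}{\lambda}\ge\frac1{21}.
$$

By Lemma 4 and $\omega_i\le1$,

$$
B(\hat v)-B(v^+)\le\frac12\sum_i\frac{\hat v_i^2-(v_i^+)^2}{(v_i^+)^2}\le\frac{\delta^2}{2(\lambda^2-\delta^2)}\le\frac1{142}.
$$

Combining these three estimates with (12), we obtain

$$
\Phi(v^+)-\Phi(v)\le-2\sqrt r\,\eta+2\Big(\sqrt r\,\eta+\frac1{100}-\frac1{21}+\frac1{142}\Big)<-\frac1{17}.\qquad\square
$$

**Lemma 7** *Let $R=\hat v_r/\hat v_1$, and let $R^+$ be the same ratio in the next iteration. Then*

$$
R^2\le\kappa(v^2),\qquad \kappa((v^+)^2)\le\tfrac{72}{71}R^2,\qquad
(R^+)^2\le\max\big\{1,\ R^2e^{-1/(16\sqrt r)}\big\}.
$$

*Proof* We have $R\le\tilde v_r/\tilde v_1\le v_r/v_1$. The second inequality follows from Lemma 4 and $\delta^2\le\lambda^2/72$.

Mark the quantities of the next iteration by $+$, and put $\lambda'=\min\{\lambda,v_r^+\}$. The function $G(t)=\|(te-\tilde v^+)_+\|$ is nondecreasing and $\sqrt r$-Lipschitz. The function $\phi^+$ is increasing and $1$-Lipschitz on $[0,v_r^+]$. Thus Lemma 4 gives

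$$
G(\phi^+(\lambda'))\le\|(\lambda'e-v^+)_+\|\le\sum_i(\hat v_i-v_i^+)\le\frac{\delta^2}{\lambda}\le\frac\lambda{72}.
$$

On the other hand, $G(\lambda^+)=\rho v_1^+\ge\frac{\lambda}{20}\sqrt{71/72}$. The two values differ by more than $\lambda/30$. Since $\phi^+(\lambda')\le\lambda$, it follows that

$$
\lambda^+\ge\Big(1+\frac1{30\sqrt r}\Big)\phi^+(\lambda').
$$

Moreover, $\phi^+(t)/t$ is nonincreasing and $v_r^+/\lambda'\le R$. Hence $\tilde v_r^+=\phi^+(v_r^+)\le R\,\phi^+(\lambda')$. The last inequality of the lemma now follows from $R^+=\max\{1,\tilde v_r^+/\lambda^+\}$ and $2\ln(1+\frac1{30\sqrt r})\ge\frac1{16\sqrt r}$. □

**Theorem 1** *Let $\tau\ge2$ and $L\ge\ln2$, and let the starting point be strictly feasible with $\kappa((v^0)^2)\le\tau$. Then Algorithm 1 stops after at most*

$$
N=\Big\lceil17\Big(\sqrt r\,L+\Lambda+2\nu\sqrt r\,\ln\min\{\tau,\,1+\ln r\}\Big)\Big\rceil
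$$

*iterations, with a strictly feasible solution satisfying $\langle x,s\rangle\le\epsilon$ and $\kappa(v^2)\le\tau$. In particular, $N=\mathcal O(\sqrt r\,(L+\ln\tau))$. All steps are short, and*

$$
\kappa((v^k)^2)\le\tfrac{72}{71}\max\big\{1,\ \tau e^{-(k-1)/(16\sqrt r)}\big\}\qquad(k\ge1).
\tag{13}
$$

*For $\nu=0$, the duality gap decreases in every iteration.*

*Proof* Lemma 5 shows that the steps are strictly feasible and short. Induction with Lemma 7 gives (13). If $N$ iterations are performed, then Lemma 6, (9) and (10) yield

$$
\sqrt r\ln\mu^N\le\Phi(v^N)\le\Phi(v^0)-\frac N{17}\le\sqrt r\,(\ln\mu^0-L).
$$

Thus the gap is at most $\epsilon$. Since $N\ge17\sqrt r\ln2\ge1+\sqrt r/4$ and $\ln(72/71)<1/64$, inequality (13) gives $\kappa((v^N)^2)\le\tau$.

The order of $N$ follows from Lemma 3. For $\nu=0$, the gap equals $S(v)^2$, which decreases by Lemma 6. □

For $\nu=1$, we do not claim that the gap is monotone, only that its upper bound $S(v)^2$ is.

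Lemma 4 also improves the bound for the original direction.

**Theorem 2** *Under the assumptions of Theorem 1, put $\tau_k=\max\{2,\tau-k/(8r)\}$. For $k=0,1,\dots$, take the step (6) with $\alpha=1/(\tau_k\sqrt r)$. Then the iterates are strictly feasible and $\kappa((v^k)^2)\le\tau_k$. The duality gap is at most $\epsilon$ after*

$$
\min\big\{\lceil\tau rL\rceil,\ \lceil8r(\tau-2)\rceil+\lceil2rL\rceil\big\}
$$

*iterations.*

*Proof* Suppose that $\kappa(v^2)\le\tau_k$. By homogeneity, we may assume $v_r=1$. Then $\theta=\alpha/\|v^2\|$ satisfies $1/(\tau_kr)\le\theta\le1/2$, and $\hat v=v-\frac\theta2v^3$. The function $t-\frac\theta2t^3$ increases on $[0,1]$, and $\|v^3\|\le\|v^2\|$. Hence

$$
\hat v_r^2=\Big(1-\frac\theta2\Big)^2\le1-\frac{7\theta}8,\qquad
\hat v_1^2\ge\frac1{\tau_k}\Big(1-\frac\theta2\Big),\qquad
\delta^2\le\frac{\alpha^2}4\le\frac\theta{4\tau_k}.
$$

By Lemma 4, the step is strictly feasible and

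$$
\kappa((v^+)^2)\le\tau_k\,\frac{1-7\theta/8}{1-3\theta/4}\le\tau_k\Big(1-\frac\theta8\Big)\le\tau_k-\frac1{8r}\le\tau_{k+1}.
$$

The new gap is $\|v\|^2-\alpha\|v^2\|\le(1-1/(\tau_kr))\|v\|^2$. The two bounds follow because $\tau_k\le\tau$ for all $k$, and $\tau_k=2$ for $k\ge8r(\tau-2)$. □

## 5 Lower bounds

### 5.1 Methods with short steps

The next theorem places no restriction on how the steps are computed.

**Theorem 3** *Let $\mathcal K$ be a symmetric cone of rank $r\ge2$, and let $0<v_1\le\dots\le v_r$ be arbitrary. There is a problem over $\mathcal K$, with a strictly feasible starting point whose scaled point has these eigenvalues, that has the following property. For every $L\ge6$, every sequence of feasible short steps that reduces the gap by the factor $e^L$ has length*

$$
N\ge\tfrac1{20}\big(\sqrt r\,L+\Lambda\big).
$$

*Proof* Take a Jordan frame $\{e_1,\dots,e_r\}$, and put $x^0=\sum_iv_i^2e_i$, $s^0=c=e$, and $y^0=0$. Choose $A$ and $b$ so that the solution set of $Ax=b$ is the line

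$$
x(t)=(1-t)x^0+t\,\frac\mu2\,e,\qquad t\in\mathbb R .
$$

Here $\mu$ is its initial value.

We first track $\det(x)\det(s)$. A short step multiplies this product by $\prod_{j=1}^{2r}(1+h_j)$, where $\|h\|\le1/2$. Since $\ln(1+h_j)\ge-2\ln2\,|h_j|$, its logarithm falls by at most $\sqrt{2r}\ln2\le\sqrt r$. The product starts at $\mu^re^{-\Psi}$ and ends at no more than $(\mu e^{-L})^r$. Thus Lemma 3 gives

$$
N\ge\sqrt r\,L-\Psi/\sqrt r\ge\sqrt r\,L-\Lambda .
\tag{14}
$$

Next we follow the primal iterates. The point $x(1)$ is feasible, so the gap at $x(t)$ is at least $\langle c,x(t)-x(1)\rangle=r\mu(1-t)/2$. The last iterate therefore has $t\ge1/2$.

Write $x(t)=\sum_ix_i(t)e_i$, and measure length along the line by $\big(\sum_i(\dot x_i/x_i)^2\big)^{1/2}\,|dt|$. A short step has length at most $\int_0^1(2-u)^{-1}du=\ln2$. If $0<t\le1/4$ and $v_i^2\le t\mu$, then $\dot x_i\ge\mu/4$ and $x_i(t)\le3t\mu/2$, so $\dot x_i/x_i\ge1/(6t)$. Let $k(t)$ be the number of these indices. Since $\sqrt{k(t)}=\sum_{i\le k(t)}\omega_i$, we get

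$$
N\ln2\ge\frac16\int_0^{1/4}\frac{\sqrt{k(t)}}{t}\,dt
=\frac16\sum_i\omega_i\max\Big\{0,\ln\frac{\mu}{4v_i^2}\Big\}
\ge\frac{\Lambda-\sqrt r\ln4}{6}.
$$

Together with (14), this yields

$$
\sqrt r\,L+\Lambda\le N+2\Lambda\le10N+3\sqrt r .
$$

For $L\ge6$, the last term is at most half of the left-hand side. □

Thus, for $L\ge6$, Algorithm 1 with $\nu=0$ is worst-case optimal among short-step methods for each initial spectrum, up to an absolute constant. The same holds for $\nu=1$ if, in addition, $L\ge\ln(1+\ln r)$.

### 5.2 Untruncated directions with arbitrary steplengths

For $\mathcal K=\mathbb R^r_+$, call a step *untruncated* if $d_v=-\varphi(v)$, where $\varphi$ is a nonnegative function applied entrywise. The function may change from step to step. This covers the directions of [10, 11, 17] with any positive steplengths. The iterates must be strictly feasible, but no neighborhood is imposed.

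**Theorem 4** *Let $r$ be even and $2\le\tau\le2^{r/4}$. There is an LO problem with $r$ variables, and a strictly feasible starting point with $\kappa((v^0)^2)\le\tau$, from which at least $2^{-18}r\tau$ untruncated steps are needed to halve the duality gap.*

*Proof* We may assume $r\tau\ge2^{14}$, since otherwise the bound is less than one. Put

$$
h=\lfloor\tfrac12\log_2(r\tau)\rfloor-7,\qquad n=\frac r2-h-1,\qquad T=\sqrt{n\tau},\qquad B_j=2^{j+2}-2 .
$$

Then $h\ge0$, $n\ge r/4$, and $T\ge2^{h+6}$.

*The instance.* Write $x=(\xi,\sigma)$ with $\xi,\sigma\in\mathbb R^{r/2}$, and let $\Pi$ exchange the two blocks. In $\mathbb R^{r/2}$, let $f_0,\dots,f_h$ be the first $h+1$ unit vectors. Call the other $n$ coordinates the *bulk*, and let $f_{h+1}$ be their normalized indicator vector. Let $Q$ be the orthogonal map that permutes $f_0\to f_1\to\dots\to f_{h+1}\to f_0$ and fixes the orthogonal complement of these vectors. Define

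$$
\mathcal V=\{(\xi,\sigma):\ \xi+\sigma=Q(\xi-\sigma)\},\qquad
p_j=f_j^T(\xi-\sigma),\qquad q_j=f_j^T(\xi+\sigma).
$$

The subspace $\mathcal V$ has dimension $r/2$, and the orthogonality of $Q$ gives $\mathcal V^\perp=\Pi\mathcal V$.

The bulk entries of $\xi^0$ and $\sigma^0$ are all $\sqrt\tau$. The other entries are determined, for $j=h,h-1,\dots,0$, by

$$
\xi_j^0\sigma_j^0=1,\qquad p_h^0=B_h,\qquad p_{j-1}^0=q_j^0-2^{j+1}\quad(j\ge1).
$$

Take $A$ with null space $\mathcal V$, and set $b=Ax^0$, $c=s^0=\Pi x^0$, and $y^0=0$. Then $\kappa((v^0)^2)=\tau$, and the initial gap is $2(T^2+h+1)\le3T^2$. Every feasible $x$ satisfies

$$
p_{j-1}=q_j-2^{j+1}\ \ (1\le j\le h),\qquad p_h=q_{h+1}-2T+B_h,\qquad p_{h+1}=q_0-q_0^0 .
\tag{15}
$$

*The trajectory.* The system (4) has a unique solution, so the steps preserve the symmetries of the instance. Hence $s=\Pi x$ at every iterate, and $\xi$ and $\sigma$ are each constant on the bulk.

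Join consecutive iterates by line segments. On each segment, $\ln\xi_j+\ln\sigma_j$ is concave, and its initial derivative is nonpositive because $d_v\le0$. So every product $\xi_j\sigma_j$ is nonincreasing along the whole polygon. In particular,

$$
|p_j|\le q_j\le|p_j|+2\qquad(0\le j\le h).
\tag{16}
$$

*Halving the gap forces $p_h\le-B_h$.* Let $E_j=\max\{|p_j|-B_j,0\}$. By (15) and (16), $E_{j-1}\le E_j+2$, and so $q_0\le E_h+2h+4$. At the start $E_h=0$, so that $q_0^0\le2h+4$. Hence $|p_{h+1}|\le E_h+2h+4$ throughout.

If $p_h>-B_h$, then (15) gives $q_{h+1}\ge2T-2B_h+E_h$, and thus

$$
q_{h+1}-|p_{h+1}|\ge2T-2^{h+3}-2h\ge\tfrac74T .
$$

The bulk alone then contributes $\frac12(q_{h+1}^2-p_{h+1}^2)\ge\frac{49}{32}T^2$ to the gap. This is more than half of the initial gap.

*Counting crossings.* A *crossing at level $j$* is a part of the polygon on which $p_j$ moves from one of the sets $(-\infty,-B_j]$ and $[B_j,\infty)$ to the other. We have shown that halving the gap requires a crossing at level $h$.

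Let $j\ge1$. By (15) and (16), $p_{j-1}\ge B_{j-1}$ at both ends of a crossing at level $j$, while $p_{j-1}\le-B_{j-1}$ at a point where $p_j=0$. Each crossing at level $j$ therefore splits into two at level $j-1$. We obtain $J=2^h$ consecutive crossings at level $0$.

*Counting steps.* Suppose that the $k$-th of these crossings consists of $n_k$ segments or parts of segments. Let $\ell_k$ and $\ell_{k+1}$ be the values of $\ln(4/(\xi_0\sigma_0))$ at its two ends. Note that $\ell_1\ge\ln4$.

By symmetry, assume that $p_0$ moves from at most $-2$ to at least $2$. Then $\sigma_0\ge2$ at the start and $\xi_0\ge2$ at the end, so $\ln\xi_0$ increases by at least $\ell_k$.

On one piece, let $\beta$ and $\gamma$ be the relative changes of $\xi_0$ and $\sigma_0$. We have $\beta+\gamma\le0$ and $\gamma>-1$. If $\beta>0$, then $\beta<1$, and $\xi_0\sigma_0$ is multiplied by at most $1-\beta^2\le e^{-\beta^2}$. The positive values of $\beta$ sum to at least $\ell_k$. Consequently, $n_k\ge\ell_k$ and $\ell_{k+1}\ge\ell_k+\ell_k^2/n_k$, which gives

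$$
\frac1{\ell_k}-\frac1{\ell_{k+1}}\ge\frac1{n_k+\ell_k}\ge\frac1{2n_k}.
$$

Summing over $k$ yields $\sum_k1/n_k\le2/\ln4<3/2$. By the Cauchy–Schwarz inequality, $\sum_kn_k\ge\frac23J^2$. Cutting the polygon between consecutive crossings creates at most $J-1$ additional pieces. The number of steps is therefore at least

$$
\tfrac23J^2-J+1\ge\tfrac13\,4^h\ge2^{-18}r\tau.\qquad\square
$$

## 6 Conclusions

For the original Dikin-type direction, the factor $\tau$ in the bound of [16] can be replaced by an additive term of order $r\tau$. In the range of Theorem 4, no steplength rule can lower this term. One cut in the ellipsoid reduces the bound to $\mathcal O(\sqrt r(L+\ln\tau))$, and it replaces the dependence on the starting point by the finer quantity $\Lambda$, up to a term of order $\sqrt r\ln(1+\ln r)$. For $L\ge6$, the worst-case number of short steps from a given initial spectrum is $\Theta(\sqrt rL+\Lambda)$. This lower bound does not apply to long steps or to other barriers. The constants were not optimized, and the algorithm has not been tested numerically.

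## Appendix

### A Euclidean Jordan algebras

The following facts can be found in [7]. Every $z\in\mathcal J$ has a spectral decomposition $z=\sum_{i=1}^rz_ie_i$ in a Jordan frame. The trace, determinant and Frobenius norm of $z$ are the sum, product and Euclidean norm of its eigenvalues. The quadratic representation is $P(z)u=2z\circ(z\circ u)-z^2\circ u$. It satisfies

$$
P(P(z)u)=P(z)P(u)P(z),\qquad \det(P(z)u)=\det(z)^2\det(u).
$$

For $z$ in the interior of $\mathcal K$, we have $P(z)^t=P(z^t)$ for all real $t$. In this case $P(z)$ maps the interior of $\mathcal K$ onto itself, and its smallest eigenvalue is $\min_iz_i^2$.

**Lemma A.1** ([21, Proposition 21]) *Let $x$, $s$ and $u$ lie in the interior of $\mathcal K$, and put $x'=P(u)x$ and $s'=P(u)^{-1}s$. Then $P(x')^{1/2}s'$ and $P(x)^{1/2}s$ have the same eigenvalues. In particular, these are the eigenvalues of $v^2$.*

**Lemma A.2** (Law of inertia [8]) *If $u$ lies in the interior of $\mathcal K$, then $z$ and $P(u)z$ have the same numbers of positive, negative and zero eigenvalues.*

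**Lemma A.3** (Min-max theorem [9], applied to each simple component) *If $z\preceq_{\mathcal K}z'$, then the $i$-th smallest eigenvalue of $z$ is at most that of $z'$, for every $i$.*
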